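\documentclass[11pt]{article}
\usepackage{amssymb,mathtools,amsthm,enumerate,parskip,geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\restr}{\upharpoonright}
\newcommand{\bigo}[1]{\mathbf{O}\left(#1\right)}

\title{The limits of Kobayashi compression\\ for c.e.\ sets and left-c.e.\ reals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Barmpalias and Downey showed that Chaitin's $\Omega$ computes each left-c.e.\ real $X$ with oracle-use $g_X(n)=\min_{i\ge n}K(X\restr_i)$, and asked in what sense this bound is optimal. Call $X$ \emph{tight} if every computation of $X$, from any oracle, has use at least $g_X(n)-\bigo{1}$ at every length $n$.

We prove that the halting problem of any Kolmogorov numbering is tight. This determines all non-decreasing $f$, computable or not, for which every c.e.\ set is $f$-compressible, and so extends Kobayashi's theorem on computable $f$. We then show that, for left-c.e.\ $X$, there is a tight left-c.e.\ real $Z$ with $g_Z=g_X+\bigo{1}$ if and only if there is a $d$ such that $g_X(n+d)<g_X(n)+d$ for all $n$. We also characterize the initial segment complexities of tight left-c.e.\ reals. Finally, we construct two left-c.e.\ reals with the same initial segment complexity, up to a constant, only one of which is tight.
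\end{abstract}

\section{Introduction}
A finite string always has a shortest description. For an infinite binary sequence, or \emph{real}, Kobayashi \cite{Kob} proposed to take as a description a single oracle which computes it, and to measure the number of oracle bits that are read in order to produce $n$ bits of output. There is no evident reason why one such description should be the best at all lengths simultaneously. We show that the halting problem has a best description in this sense, up to an additive constant, namely Chaitin's $\Omega$. We then determine the rates of compression at which the same phenomenon occurs among the left-c.e.\ reals, with the optimal use given by prefix-free complexity. Background on prefix-free complexity $K$ and on randomness can be found in \cite{DH}.

\subsection{Oracle-use and tightness}
A \emph{computation} of a real $X$ consists of an oracle machine $\Phi$ and a real $Y$ with $\Phi^Y=X$. Its \emph{use} $u(n)$ is the length of the shortest prefix of $Y$ which contains all positions queried on the inputs $0,\dots,n-1$. Thus $u$ is non-decreasing, but need not be computable. For non-decreasing $f$, the real $X$ is \emph{$f$-compressible} if it has a computation with $u\le f$. An additive constant in $f$ makes no difference, since a prefix of $Y$ can be stored in the machine.

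Fix a Martin-L\"of random left-c.e.\ real $\Omega$. We call
\[
g_X(n)=\min_{i\ge n}K(X\restr_i)
\]
the \emph{profile} of $X$. Our starting point is the following upper bound.

\begin{thm}[Barmpalias and Downey \cite{BD}]\label{BD}
Each left-c.e.\ real $X$ has a computation from $\Omega$ with use at most $g_X+\bigo{1}$.
\end{thm}

Barmpalias and Downey raised the problem of the optimality of this bound for individual reals. We consider optimality at every length.

\begin{defi}[Tightness]
A real $X$ is tight if for each computation of $X$ there is a constant $c$ such that its use satisfies $u(n)\ge g_X(n)-c$ for all $n$. It is $\Omega$-tight if this holds for the computations with oracle $\Omega$.
\end{defi}

For incomputable $X$ the issue is a logarithmic term. Indeed, $u$ is then unbounded, so we can run $\Phi$ with oracle $Y\restr_{u(n)}$ on the inputs $0,1,\dots$ until it asks for a further bit. This produces a prefix of $X$ of length at least $n$, and hence $g_X(n)\le u(n)+K(u(n))+\bigo{1}$. Some such term is needed, as $\Omega$ computes itself with use $n$ while $g_\Omega(n)-n\to\infty$.

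\subsection{Previous work}
Kobayashi \cite{Kob} proved that, for computable non-decreasing $f$, all c.e.\ sets are $f$-compressible exactly when $\sum_n2^{-f(n)}<\infty$. A short proof appears in \cite{BD}. A c.e.\ set is \emph{linearly complete} if it computes each c.e.\ set with use $\bigo{n}$; the halting problem of any Kolmogorov numbering is an example. Barmpalias, H\"olzl, Lewis and Merkle \cite{BHLM} showed that these sets have the greatest initial segment complexity among c.e.\ sets. Barmpalias, Fang and Lewis-Pye \cite{BFL} showed that $\Omega$ can serve as the oracle in the convergent case of Kobayashi's theorem, and that in the divergent case no left-c.e.\ real computes a linearly complete set with use $f$. Andreev \cite{And}, extending work of G\'acs \cite{G83}, obtained a related series criterion for semicomputable shifts between the plain and prefix-free busy beaver functions.

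The lower bounds in \cite{Kob,BD,BFL} say that the use exceeds a given computable function infinitely often. Ours hold at every length, and they match the incomputable bound of Theorem \ref{BD}.

For arbitrary reals $X$, Barmpalias and Lewis-Pye \cite{BLP} achieved use $\min_{i\ge n}(K(X\restr_i)+\log i)$ from a suitable oracle. Whether the logarithm can be removed there is a different problem from the one treated here; see Shen \cite{Shen}.

\subsection{Our results}
\subsubsection{The compressibility of the halting problem}
Our first theorem says that no oracle improves on $\Omega$ by an unbounded amount in computing the halting problem, even along a sparse set of lengths.

\begin{thm}[Optimal compression of the halting problem]\label{halt}
Every linearly complete c.e.\ set $H$ is tight. Moreover, for any non-decreasing $f:\Nat\to\Nat$, computable or not, the following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
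\item every c.e.\ set is $f$-compressible;
\item $H$ is $f$-compressible;
\item $f\ge g_H-\bigo{1}$.
\end{enumerate}
\end{thm}

The optimal rate can be evaluated closely. Logarithms are to base 2.

\begin{thm}[The optimal rate]\label{rate}
If $H$ is a linearly complete c.e.\ set then $\sum_n2^{-g_H(n)}<\infty$. Moreover, with $k=\lfloor\log n\rfloor$ and $r_k=K(K(k)\mid k)$,
\[
g_H(n)=k+K(k)-r_k+\bigo{\log(r_k+2)}.
\]
\end{thm}

It follows that $\sum_n2^{-u(n)}<\infty$ for the use $u$ of \emph{every} computation of $H$, which contains the negative half of Kobayashi's theorem. The positive half also follows. If $f$ is computable and non-decreasing with $\sum_n2^{-f(n)}<\infty$, then $\sum_k2^{k-f(2^k)}<\infty$, so $k+K(k)\le f(2^k)+\bigo{1}$. The natural guess $\log n+K(\lfloor\log n\rfloor)$ for the optimal rate is wrong, because $r_k$ is unbounded by a theorem of G\'acs \cite{G74}. The same quantity separates maximal plain complexity from maximal prefix-free complexity of strings; see Bauwens and Shen \cite{BS}.

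\subsubsection{Optimality for left-c.e.\ reals}
Consider the following two conditions on a real $X$:
\begin{gather}
\exists d\ \forall n\quad g_X(n+d)<g_X(n)+d, \label{slope}\\
\sum_{i\ge n}2^{-K(X\restr_i)}=\bigo{2^{-g_X(n)}}. \label{tail}
\end{gather}
The first of them identifies the profiles at which Theorem \ref{BD} cannot be improved.

\begin{thm}[Profiles of tight reals]\label{profile}
For a left-c.e.\ real $X$ the following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item there is a tight left-c.e.\ real $Z$ with $g_Z=g_X+\bigo{1}$;
\item there is an $\Omega$-tight left-c.e.\ real $Z$ with $g_Z=g_X+\bigo{1}$;
\item $X$ satisfies \eqref{slope}.
\end{enumerate}
\end{thm}

Every c.e.\ set $A$ satisfies \eqref{slope}. Indeed, $A\restr_{n+j}$ is computable from $A\restr_n$, $j$ and $|A\cap[n,n+j)|$, so $g_A(n+j)\le g_A(n)+\bigo{\log(j+2)}$. Hence the profile of any c.e.\ set, however slowly it grows, is the optimal use of some left-c.e.\ real. If we prescribe the complexity of every initial segment, exactly one more condition is needed.

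\begin{thm}[Initial segment complexity of tight reals]\label{complexity}
For a left-c.e.\ real $X$ the following are equivalent:
\begin{enumerate}[\hspace{0.5cm}(a)]
\item there is a tight left-c.e.\ real $Z$ with $K(Z\restr_n)=K(X\restr_n)+\bigo{1}$;
\item there is an $\Omega$-tight left-c.e.\ real $Z$ with $K(Z\restr_n)=K(X\restr_n)+\bigo{1}$;
\item $X$ satisfies \eqref{slope} and \eqref{tail}.
\end{enumerate}
\end{thm}

The necessity of both conditions comes from a strengthening of Theorem \ref{BD}. Let
\[
a_X(n)=\sum_{i\ge n}2^{-K(X\restr_i)}
\qquad\text{and}\qquad
b_X(n)=\sum_{i\le n}2^{i-n-K(X\restr_i)}.
\]

\begin{thm}[An improved upper bound]\label{upper}
Each left-c.e.\ real $X$ has a computation from $\Omega$ whose use satisfies $u(n)\le-\log a_X(n)+\bigo{1}$ for all $n$, and $u(n)\le-\log b_X(n)+\bigo{1}$ for all $n$ such that $X(n)\ne X(n+1)$.
\end{thm}

Theorems \ref{profile} and \ref{complexity} do not decide whether $X$ itself is tight. Our last result shows that no criterion which depends only on $n\mapsto K(X\restr_n)$, taken up to an additive constant, can do so.

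\begin{thm}[Complexity does not determine tightness]\label{example}
There are a c.e.\ set $A$ and a left-c.e.\ real $Z$ with $K(A\restr_n)=K(Z\restr_n)+\bigo{1}$ such that $Z$ is tight and $A$ is not even $\Omega$-tight.
\end{thm}

\subsection{Notation and standard facts}
Let $U$ be the optimal prefix-free machine and $K_s$ the approximation to $K$ at stage $s$. Only finitely many programs halt by stage $s$, and their outputs have length at most $s$. A left-c.e.\ real $X$ is the bitwise limit of a computable, lexicographically non-decreasing sequence $(X_s)$ of finite sets. In particular, the stages at which a given string is a prefix of $X_s$ form an interval.

A \emph{request} $(\tau,\ell)$ has weight $2^{-\ell}$. By the Kraft--Chaitin theorem, $K(\tau)\le\ell+\bigo{1}$ for all requests in a c.e.\ set of finite total weight. We also use the fact that
\begin{equation}\label{pad}
K(x)\le m\quad\text{implies}\quad K(x,m)\le m+\bigo{1},
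\end{equation}
which is seen by appending a code for $m-|q|$ to a shortest program $q$ for $x$. The Solovay completeness of $\Omega$, due to Ku\v{c}era and Slaman \cite{KS}, is used in the following form.

\begin{lem}\label{omega}
If $(\alpha_s)$ is a computable non-decreasing sequence of rationals with finite limit $\alpha$, then there are a positive integer $C$ and an algorithm which, given $\Omega\restr_m$, finds $s$ with $\alpha-\alpha_s<C2^{-m}$.
\end{lem}

A \emph{$\Phi$-pair} is a pair of strings $(\sigma,\tau)$ such that $\Phi$ with oracle $\sigma$ computes $\tau$ with use exactly $|\sigma|$. For each $n\le|\tau|$ it has a unique \emph{restriction}, a $\Phi$-pair $(\sigma',\tau\restr_n)$ with $\sigma'\subseteq\sigma$. We enumerate the $\Phi$-pairs so that those \emph{visible} at any stage form a finite set closed under restriction. Since $\Phi$ is deterministic, we have:

\begin{lem}\label{pairs}
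Let $(\sigma,\tau)$ and $(\sigma',\tau')$ be $\Phi$-pairs such that $\sigma,\sigma'$ are comparable and $\tau\not\subseteq\tau'$. Then $|\tau'|<|\tau|$ and $(\sigma',\tau')$ is a restriction of $(\sigma,\tau)$.
\end{lem}

\section{Compressing the halting problem}
Until Section \ref{conclude} we work with the particular set $H=\{2^e(2x+1):x\in W_e\}$, where $(W_e)$ is the standard list of c.e.\ sets. Put $h_k=H\restr_{2^k}$ and $h_k[s]=H_s\restr_{2^k}$.

\subsection{Forcing changes in the halting problem}
The first two lemmas are versions of the maximality results of \cite{BHLM}.

\begin{lem}\label{escape}
If $(V_{c,k})$ is a uniformly c.e.\ family of sets of strings with $|V_{c,k}|\le2^{k-c}$, then there is a $c$ such that $h_k\notin V_{c,k}$ for all $k$.
\end{lem}
\begin{proof}
We enumerate a set $W_e$ whose index is given by the recursion theorem, and let $c=e+2$. We stop for good if some $2^e(2x+1)$ appears in $H$ before we have enumerated $x$; at the fixed point this cannot happen. For $k<c$ the set $V_{c,k}$ is empty. For $k\ge c$ there are $2^{k-c}$ numbers $x$ with $2^{k-1}\le2^e(2x+1)<2^k$. Whenever we see $h_k[s]\in V_{c,k}$ for a string that we have not yet treated, we enumerate a new such $x$. This ensures $h_k\ne h_k[s]$.
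\end{proof}

\begin{lem}\label{max}
For each c.e.\ set $A$ we have $K(A\restr_{2^{k+1}})\le K(h_k)+\bigo{1}$.
\end{lem}
\begin{proof}
Enumerate at most one element of $A$ per stage. Put $h_k[s]$ into $V_{c,k}$ whenever $|A_s\cap[0,2^{k+1})|$ reaches a new positive multiple of $2^{c+1}$, and take $c$ from Lemma \ref{escape}. Once $h_k[s]=h_k$, fewer than $2^{c+1}$ further numbers below $2^{k+1}$ enter $A$. So $A\restr_{2^{k+1}}$ is computable from $h_k$ and $c+1$ more bits.
\end{proof}

In the next two constructions, which have a parameter $c$, to \emph{discard} $h_k[s]$ is to put it into $V_{c,k}$. The construction is then \emph{suspended} until that string ceases to be a prefix of the approximation to $H$. If $|V_{c,k}|\le2^{k-c}$ for all $c,k$, then by Lemma \ref{escape} there is a $c$ for which every suspension ends.

The following is an analogue for $H$ of the ample excess lemma of Miller and Yu \cite{MY}.

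\begin{lem}\label{sum}
$\sum_k2^{k-K(h_k)}<\infty$.
\end{lem}
\begin{proof}
Given $c$, start a clock at $t=0$. At each unsuspended stage $s$, look for the least $N\le s$ with
\[
\sum_{k\le N}2^{k-K_s(h_k[s])}>2^c.
\]
If there is one, advance $t$ to the next multiple of $2^{-N}$, and say that the strings $h_k[s]$, $k\le N$, \emph{take part} in this advance. Then discard $h_j[s]$ for the least $j\ge0$ such that $t$ is now a multiple of $2^{-j}$.

Consider a string $\tau$ of length $2^k$. An advance in which $\tau$ takes part cannot jump over a multiple of $2^{-k}$. Any advance which reaches or passes a multiple of $2^{-k}$ ends on such a multiple, so the approximation to $h_k$ must change before there is another advance. Hence the advances in which $\tau$ takes part have total length at most $2^{-k}$. Multiplying the displayed inequality by the length of the advance and summing, we get $2^ct\le\sum_\tau2^{-K(\tau)}\le1$ at all times.

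The elements of $V_{c,k}$ are discarded at distinct positive multiples of $2^{-k}$, so $|V_{c,k}|\le2^{k-c}$. Take $c$ for which every suspension ends. If $\sum_{k\le N}2^{k-K(h_k)}>2^c$ for some $N$, the clock would visit infinitely many multiples of $2^{-N}$. This is impossible, as $t\le 2^{-c}$.
\end{proof}

\subsection{The lower bound}
As in the proof of Kobayashi's theorem in \cite{BD}, we refute short computations by changing $H$ and apply Kraft's inequality to the refuted oracle strings. The new difficulty is that the use is not known in advance. The machine may exhaust our changes with moderately short computations, and only then present much shorter ones. We therefore answer each short computation with a description, and refute only a fixed fraction of them. We also let the length of our description grow by just one bit at each change of $H$. This bounds the number of computations that need an answer.

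\begin{lem}\label{main}
If $u$ is the use of a computation of $H$, then $K(h_k)\le u(2^k)+\bigo{1}$.
\end{lem}
\begin{proof}
Let $\Phi^Y=H$ be the computation. Given $c$, we maintain numbers $\ell_k$. Initially $\ell_k=k$, and we request $(h_k[0],k)$. At stage $s>0$ we do the following.
\begin{enumerate}[\hspace{0.5cm}(1)]
\item For each $k$ with $h_k[s]\ne h_k[s-1]$, increase $\ell_k$ by one and request $(h_k[s],\ell_k)$. This is done even during a suspension.
\item Unless suspended, look for the least $k$ for which some visible $\Phi$-pair $(\sigma,h_k[s])$ has $m=\max\{|\sigma|,k\}<\ell_k$. If there is one, fix such a pair and perform a \emph{$(k,m)$-step}: set $\ell_k=m$ and request $(h_k[s],m)$. If the number of $(k,m)$-steps is now a multiple of $2^c$, then also \emph{select} the pair and discard $h_k[s]$.
\end{enumerate}
The number $\ell_k$ never falls below its initial value, and it is increased at most $2^k$ times. So there are at most $2^k$ steps with first coordinate $k$, and $|V_{c,k}|\le2^{k-c}$. Fix $c$ for which every suspension ends.

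We claim that the oracle strings of pairs selected at different stages are incomparable. Let $(\sigma,\tau)$ and $(\sigma',\tau')$ be selected at stages $s<s'$, where $|\tau|=2^k$ and $|\tau'|=2^{k'}$. As $\tau$ was discarded, $\tau\not\subseteq\tau'$. If $\sigma,\sigma'$ were comparable, then by Lemma \ref{pairs} we would have $k'<k$, the pair $(\sigma',\tau')$ would be visible at stage $s$, and $h_{k'}[s]=\tau'=h_{k'}[s']$. Then $\ell_{k'}$ was not increased between the two selections, so $(\sigma',\tau')$ was eligible at stage $s$. This contradicts the minimality of $k$.

If $D_{k,m}$ pairs are selected in $(k,m)$-steps, then there are fewer than $2^c(D_{k,m}+1)$ such steps. By the claim and Kraft's inequality, the requests in (2) have weight at most
\[
2^c\sum_k\sum_{m\ge k}(D_{k,m}+1)2^{-m}\le 2^c(1+4).
\]
The initial requests have weight 2, and each request in (1) has half the weight of the preceding request for the same $k$. So the total weight is at most $2(2+5\cdot2^c)$. Hence $K(h_k)\le\ell_k+\bigo{1}$ for the final value of $\ell_k$.

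The pair $(Y\restr_{u(2^k)},h_k)$ is eventually visible, and only finitely many steps have first coordinate at most $k$. So the final value of $\ell_k$ is at most $\max\{u(2^k),k\}$. By Lemma \ref{sum} we have $K(h_k)-k\to\infty$, so this maximum is $u(2^k)$ for all large $k$.
\end{proof}

\subsection{Proof of Theorems \ref{halt} and \ref{rate}}\label{conclude}
Write $k=\lfloor\log n\rfloor$. By Lemma \ref{max}, every c.e.\ set $A$ satisfies
\begin{equation}\label{allce}
g_A(n)\le K(h_k)+\bigo{1}.
\end{equation}
Now let $A$ be linearly complete, so that it computes $H$ with use at most $2^dn$ for some $d$. A computation of $A$ with use $u$ yields one of $H$ with use at most $u(2^dn)$. By Lemma \ref{main}, and $d$ applications of Lemma \ref{max} to $H$, for $k\ge d$ we have
\[
u(n)\ge u(2^k)\ge K(h_{k-d})-\bigo{1}\ge K(h_k)-\bigo{1}.
\]
By \eqref{allce} it follows that $A$ is tight. Applying this bound to the computation of Theorem \ref{BD}, we also get
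\begin{equation}\label{value}
g_A(n)=K(h_k)+\bigo{1}.
\end{equation}
In Theorem \ref{halt}, the implication (a)$\to$(b) is trivial, (b)$\to$(c) follows from tightness, and (c)$\to$(a) follows from \eqref{allce}, \eqref{value} and Theorem \ref{BD}.

The convergence in Theorem \ref{rate} follows from \eqref{value} and Lemma \ref{sum}. It remains to estimate $K(h_k)$. Given $k$, the string $h_k$ is determined by its number of ones, so $K(h_k\mid k)\le k+\bigo{1}$. The reverse inequality follows from Lemma \ref{escape} with $V_{c,k}=\{\tau:K(\tau\mid k)<k-c\}$.

For large $k$, the string $h_k$ uniformly computes $K(k)$. This is because the c.e.\ questions ``$K(k)\le j$'', for $j\le k$, are coded in $H$ at positions polynomial in $k$. Symmetry of information, in its unconditional and conditional forms, now gives
\begin{align*}
K(h_k)&=K(k)+K(h_k\mid k,K(k))+\bigo{1},\\
k&=r_k+K(h_k\mid k,K(k),r_k)+\bigo{1}.
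\end{align*}
The two conditional complexities differ by $\bigo{\log(r_k+2)}$, and the estimate follows. \qed

\section{Computing and compressing left-c.e.\ reals}
\subsection{Proof of Theorem \ref{upper}}
We map $X$ to a left-c.e.\ number by a monotone function which stretches the neighbourhoods of simple strings, and then approximate this number from $\Omega$. For a string $\tau$ and a real $Z$ let
\[
F_\tau(Z)=\begin{cases}
1&\text{if $Z$ is to the left of $\tau$,}\\
2+0.Z'&\text{if $Z=\tau\ast Z'$,}\\
4&\text{if $Z$ is to the right of $\tau$.}
\end{cases}
\]
Each $F_\tau$ is continuous on Cantor space and lexicographically non-decreasing. Let $F=\sum_\tau2^{-K(\tau)}F_\tau$, and define $F^s$ in the same way from $K_s$. The rationals $\alpha_s=F^s(X_s)$ are non-decreasing and converge to $\alpha=F(X)$.

From $\Omega\restr_m$ we find, by Lemma \ref{omega}, a stage $s$ with $\alpha-\alpha_s<\epsilon$, where $\epsilon=C2^{-m}$. Since $1\le F_\tau\le4$ and $F^s(X)\ge\alpha_s$, every $Z$ satisfies
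\begin{equation}\label{approx}
0\le F(Z)-F^s(Z)\le4\big(F(X)-F^s(X)\big)<4\epsilon.
\end{equation}
Say that $m$ \emph{certifies} $n$ if $F^s(Z)\ge\alpha_s+\epsilon$ for all $Z$ to the right of $X_s\restr_n$. This is decidable from $\Omega\restr_m$, as only the leftmost such $Z$, if there is one, needs checking. If $m$ certifies $n$, then it certifies all smaller numbers. Moreover $X\restr_n=X_s\restr_n$ in this case, because $F^s(X)\le\alpha<\alpha_s+\epsilon$. On input $x$, our machine reads $\Omega$ until some $m$ certifies $x+1$, and outputs $X_s(x)$.

Suppose that $0<w\le1$ and
\begin{equation}\label{gap}
|F(Z)-F(X)|\ge w\quad\text{for all $Z$ which do not extend $X\restr_n$.}
\end{equation}
We claim that any $m$ with $5\epsilon\le w$ certifies $n$. Since $\alpha-\epsilon<F(X_s)\le\alpha$, the real $X_s$ extends $X\restr_n$. For $Z$ to the right of this string, \eqref{approx} gives $F^s(Z)>\alpha+w-4\epsilon\ge\alpha_s+\epsilon$. This proves the claim, so $u(n)\le-\log w+\bigo{1}$.

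Finally, let $Z$ not extend $X\restr_n$. The differences $F_\tau(Z)-F_\tau(X)$ are all non-negative or all non-positive. For $\tau=X\restr_i$ with $i\ge n$ they have absolute value at least 1, so \eqref{gap} holds with $w=a_X(n)$. If $X(n)\ne X(n+1)$, then $|0.Z-0.X|\ge2^{-n-2}$. In this case the difference for $\tau=X\restr_i$ with $i\le n$ has absolute value at least $2^{i-n-2}$, so \eqref{gap} holds with $w=b_X(n)/4$. \qed

\subsection{Proof of Theorem \ref{profile}}
The implication (a)$\to$(b) is trivial. Since profiles are non-decreasing and integer-valued, condition \eqref{slope} is equivalent to the existence of $\theta\in(0,1)$ with
\begin{equation}\label{theta}
g_X(n+j)\le g_X(n)+\theta j+\bigo{1}\quad\text{for all $n,j$.}
\end{equation}
In particular, it is unaffected by bounded changes in the profile. So (b)$\to$(c) is a consequence of the next lemma.

\begin{lem}\label{necessary}
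Every $\Omega$-tight left-c.e.\ real satisfies \eqref{slope} and \eqref{tail}.
\end{lem}
\begin{proof}
Let $Z$ be such a real, and write $g=g_Z$ and $b=b_Z$. Theorem \ref{upper} gives \eqref{tail} at once. It also gives
\begin{equation}\label{bbound}
b(n)=\bigo{2^{-g(n)}}
\end{equation}
whenever $Z(n)\ne Z(n+1)$, and this bound is trivial for $n=0$.

To extend \eqref{bbound} to an arbitrary $n$, let $n_0\le n$ be largest such that $n_0=0$ or $Z(n_0)\ne Z(n_0+1)$. The bits of $Z$ in $(n_0,n]$ are all equal. Hence for $n_0\le i\le n$ we have $K(Z\restr_n)\le K(Z\restr_i)+2\log(n-i+1)+\bigo{1}$. Considering whether the minimum defining $g(i)$ is attained below $n$, we get $g(n)\le g(i)+2\log(n-i+1)+\bigo{1}$. Therefore
\[
b(n)=2^{n_0-n}b(n_0)+\sum_{n_0<i\le n}2^{i-n-K(Z\restr_i)}
=\bigo{2^{-g(n)}\sum_{j\ge0}(j+1)^22^{-j}},
\]
which is \eqref{bbound}.

Put $q(n)=2^{n-g(n)}$ and $P(n)=\sum_{i\le n}q(i)$. For $i\le n$ we have $2^{-g(i)}\le2^{-g(n)}+\sum_{i\le j\le n}2^{-K(Z\restr_j)}$. So there is a constant $D$ with
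\[
P(n)\le2^{n+1}\big(2^{-g(n)}+b(n)\big)\le Dq(n).
\]
It follows that $P(n+1)=P(n)+q(n+1)\ge(1+1/D)P(n)$, and hence
\[
Dq(n+d)\ge P(n+d)\ge(1+1/D)^dq(n).
\]
If $(1+1/D)^d>D$ then $q(n+d)>q(n)$ for all $n$, which is \eqref{slope}.
\end{proof}

It remains to prove (c)$\to$(a). We build $Z$ as a binary counter, in the manner of the least-change constructions of Yu and Ding \cite{YD}. Each position has a price, which approximates $2^{-g_X(n)}$. Oracle strings that are too short pay for the changes which refute them, and condition \eqref{slope} makes the resulting carries affordable.

\paragraph{Prices.}
Write $g=g_X$. By \eqref{theta} there is a rational $\rho\in(1/2,1)$ with $\rho^j2^{-g(n)}=\bigo{2^{-g(n+j)}}$. A program $q$ is \emph{active} at stage $s$ if it has halted and $U(q)$ is a prefix of $X_s$. After omitting finitely many stages, we may assume that some program $q_0$ for the empty string is always active. Let $\eta=2^{-|q_0|}$, and for $n\ge1$ let
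\[
p_s(n)=\max\big\{2^{-|q|}\rho^{\max\{0,\,n-|U(q)|\}}:\ q\text{ is active at stage }s\big\}.
\]
Then $p_s(n)\to0$ as $n\to\infty$, and
\[
p_s(n)\ge\eta2^{-n},\qquad p_s(n)\ge p_s(n+1)\ge\rho\,p_s(n).
\]
By the first inequality, only finitely many programs ever attain the maximum for a given $n$. So $p_s(n)$ reaches a final value $p(n)$, and by the choice of $\rho$,
\begin{equation}\label{price}
2^{-g(n)}\le p(n)=\bigo{2^{-g(n)}}.
\end{equation}
We can decide whether $p_s=p_{s+1}$, since both functions are geometric with ratio $\rho$ from a computable point on. If they are equal, let $\delta_s=0$. Otherwise let $y_s$ be the first position at which they differ, and let $\delta_s=\max\{p_s(y_s),p_{s+1}(y_s)\}$. In this case $\delta_s\le2^{-|q|}$ for some $q$ which is active at just one of the two stages. Each program changes its status at most twice, so $\sum_s\delta_s\le2$. Omitting further stages and renumbering, we may assume that $\sum_s\delta_s\le\eta/4$.

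\paragraph{Construction.}
We maintain a dyadic rational $z$, initially 0, and identify it with its terminating expansion. To \emph{push at} $n\ge1$ is to replace $z$ by the least multiple of $2^{-n}$ greater than $z$. If this is done at stage $s$, its \emph{cost} is $p_s(n)$. Let $(\Phi_e)$ list the oracle machines. At stage $s=\langle e,t\rangle$ we do the following.
\begin{enumerate}[\hspace{0.5cm}(1)]
\item If some visible $\Phi_e$-pair $(\sigma,z\restr_n)$ with $n\ge1$ has $p_s(n)<\eta2^{-e-3-|\sigma|}$, then \emph{select for $e$} such a pair with least $n$, and push at $n$.
\item If $p_s\ne p_{s+1}$, push at $y_s$.
\end{enumerate}
As long as $z<1$, a push at $y\le n$ changes $z\restr_n$. Thus
\begin{equation}\label{sync}
\text{if $p_s(n)\ne p_{s+1}(n)$, then stage $s$ ends with a push which changes $z\restr_n$.}
\end{equation}

\paragraph{The total cost is bounded.}
We show by induction on the pushes that their total cost is at most $\eta/2$ and that $z\le1/2$. Suppose that $z\le1/2$ before a given push. Let $(\sigma,\tau)$ and $(\sigma',\tau')$ be selected for the same $e$ at stages $s<s'$, no later than this push. Then $\tau\not\subseteq\tau'$, because of the push at stage $s$.

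If $\sigma,\sigma'$ were comparable, then by Lemma \ref{pairs} the second pair would be a restriction of the first to some length $n'<|\tau|$. So it would be visible at stage $s$, and $z\restr_{n'}$ would not change between the two selections. By \eqref{sync} we would have $p_s(n')=p_{s'}(n')$, contradicting the minimality of the choice at stage $s$.

So the oracle strings selected for $e$ are pairwise incomparable, and the pushes in (1) cost at most $\sum_e\eta2^{-e-3}=\eta/4$. Those in (2) cost at most $\sum_s\delta_s\le\eta/4$. A push at $n$ increases $z$ by at most $2^{-n}\le p_s(n)/\eta$, so $z\le1/2$ after the given push as well. This completes the induction. Let $Z$ be the bitwise limit of $z$, which is a left-c.e.\ real.

\paragraph{The lower bound on the use.}
Let $\Phi_e^Y=Z$ with use $u$. If $p(n)<\eta2^{-e-3-u(n)}$ for some $n\ge1$, then step (1) changes $z\restr_n$ at every sufficiently large stage $\langle e,t\rangle$, which is impossible. By \eqref{price} we conclude that
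\begin{equation}\label{lowerZ}
u\ge g-\bigo{1}\quad\text{for every computation of $Z$.}
\end{equation}

\paragraph{The upper bound on the profile.}
Say that a push at $n$ \emph{reaches} $x$ if $1\le x\le n$ and the push changes $z\restr_x$. Let $R$ be the sum of $p_s(x)$ over all pushes and all positions $x$ that they reach, where $s$ is the stage of the push. We first show that $R$ is finite.

Fix a push at stage $s$ which reaches $x$. Its \emph{$x$-run} consists of the pushes after the preceding change of $z\restr_x$, or from the start if there was none, up to and including the given push. All of them are at positions $n\ge x$. The value of $z$ is a multiple of $2^{-x}$ before the run and grows by $2^{-x}$ during it. So the sum of $2^{x-n}$ over the run is at least 1. By \eqref{sync}, if a push of the run occurs at stage $t$ then $p_t(x)=p_s(x)$. Writing $(n,t)$ for the position and stage of a push in the run, we get
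\[
p_s(x)\le\sum_{(n,t)}2^{x-n}p_t(x)\le\sum_{(n,t)}(2\rho)^{x-n}p_t(n).
\]
For fixed $x$ the $x$-runs are disjoint. Since $2\rho>1$, it follows that
\[
R\le\frac{\eta}{2}\sum_{j\ge0}(2\rho)^{-j}<\infty.
\]

Let $n_j[s]$ be the number of $n\ge1$ with $p_s(n)\ge2^{-j}$, and let $n_j$ be its final value. For each $j$ we request $(z\restr_{n_j[s]},j)$ at the start, and again whenever this string changes. A push at stage $s$ changes the string only if $2^{-j}\le p_s(x)$, where $x$ is the least position that it reaches. The passage from $p_s$ to $p_{s+1}$ changes the string only if $2^{-j}\le\delta_s$. So the requests have weight at most $2+2R+2\sum_s\delta_s$, and $K(Z\restr_{n_j})\le j+\bigo{1}$.

By \eqref{price} we have $n\le n_{g(n)}$, so $g_Z\le g+\bigo{1}$. Together with \eqref{lowerZ}, this shows that $Z$ is tight. Finally, applying \eqref{lowerZ} to the computation of Theorem \ref{BD} gives $g_Z\ge g-\bigo{1}$. \qed

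\subsection{Proof of Theorem \ref{complexity}}
Again (a)$\to$(b) is trivial. The implication (b)$\to$(c) follows from Lemma \ref{necessary}, since \eqref{slope} and \eqref{tail} are unaffected by bounded changes in initial segment complexity. For (c)$\to$(a), take a tight left-c.e.\ real $Z$ with $g_Z=g_X+\bigo{1}$ from Theorem \ref{profile}. It satisfies \eqref{tail} by Lemma \ref{necessary}. So it suffices to apply the following lemma in both directions.

\begin{lem}
Let $X,Z$ be left-c.e.\ reals with $g_Z\le g_X+\bigo{1}$. If $X$ satisfies \eqref{tail}, then $K(Z\restr_n)\le K(X\restr_n)+\bigo{1}$.
\end{lem}
\begin{proof}
Fix $c_0\ge0$ with $g_Z\le g_X+c_0$. Let $T(m)$ be the last stage at which a program of length at most $m$ halts. For a program $q$, consider the first stage at which $X_s$ is not to the left of $U(q)$, and the first at which it is to the right of $U(q)$. These are partial computable functions of $q$, so when defined they are at most $T(|q|+\bigo{1})$. The same holds for $Z$. Hence there is a constant $c$ such that, from $m$ and $t=T(m+c)$, we can compute the complete lists of prefixes of $X$ and of $Z$ of complexity at most $m+c_0$, together with their complexities.

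Suppose that the finite set $I_m=\{n:g_X(n)=m\}$ is nonempty. From these lists we can compute $I_m$, and also $X\restr_n$ and $Z\restr_n$ for each $n\in I_m$. By \eqref{tail}, applied at $\min I_m$, the sum $\sum_{n\in I_m}2^{m-K(X\restr_n)}$ is bounded independently of $m$. Its terms are uniformly lower semicomputable given $m,t$. So the conditional coding theorem gives
\[
K(n\mid m,t)\le K(X\restr_n)-m+\bigo{1}\quad\text{for $n\in I_m$.}
\]
Since $t$ is the halting time of a program of length at most $m+c$, we have $K(m,t)\le m+\bigo{1}$ by \eqref{pad}. Thus for $n\in I_m$,
\[
K(Z\restr_n)\le K(m,t)+K(n\mid m,t)+\bigo{1}\le K(X\restr_n)+\bigo{1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{example}}
Every c.e.\ set satisfies \eqref{slope}. By Theorem \ref{complexity}, it is therefore enough to construct a c.e.\ set $A$ which satisfies \eqref{tail} and is not $\Omega$-tight. We enforce \eqref{tail} by changing $A$ when the descriptions of its long prefixes become too heavy. Some of these changes are postponed, so that a long prefix $A\restr_{N_i}$ is determined by $i^2$ binary places of an auxiliary left-c.e.\ number $\alpha$.

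\paragraph{Construction.}
We use markers $\gamma_1<\gamma_2<\cdots$, initially $\gamma_j=j$. The \emph{level} of $j$ is the $i\ge0$ with $i^2<j\le(i+1)^2$. We also use boundaries $N_i$, initially $N_i=\gamma_{(i+1)^2}+1$, and we put $N_{-1}=0$. Certain numbers will be \emph{condemned}, and only these may enter $A$.

To \emph{lift} an index $j$ of level $i$ is to set $\gamma_{j'}=M+j'$ for all $j'\ge j$. Here $M$ exceeds the current stage, $N_i$, all condemned numbers and all earlier choices of $M$.

Let $(\Omega_s)$ be a strictly increasing computable sequence of rationals from 0 to $\Omega$. We maintain a rational $\beta$, initially 0, and let $\alpha_s$ be the value of $\Omega_s+\beta$ after step (1) of stage $s$, with $\alpha_0=0$. Start with $A$ empty, and at stage $s>0$ do the following, using the current values of all parameters.
\begin{enumerate}[\hspace{0.5cm}(1)]
\item Look for the least $j\le s$ with $\sum_{n>\gamma_j}2^{-K_s(A\restr_n)}>2^{-j}$. If there is one, condemn $\gamma_j$, lift $j$, and add $2^{-j}$ to $\beta$. We call this an \emph{overload of $j$}, and the strings contributing to the sum are its \emph{witnesses}.
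\item Let $l$ be least with $\lfloor2^{l^2}\alpha_s\rfloor\ne\lfloor2^{l^2}\alpha_{s-1}\rfloor$. Lift $(l+1)^2$, enumerate into $A$ all condemned numbers which are at least $N_{l-1}$, and set $N_i=\gamma_{(i+1)^2}+1$ for all $i\ge l$. We call this a \emph{reset of level $l$}.
\end{enumerate}
At all times the boundaries are increasing in $i$, the markers of level $i$ are at least $N_{i-1}$, and no marker is in $A$. An overload of level $i$ adds at least $2^{-(i+1)^2}$ to $\beta$, so
\begin{equation}\label{reset}
\text{an overload of level $i$ is followed in the same stage by a reset of level at most $i+1$.}
\end{equation}

\paragraph{The weight of the lifts.}
Call an overload of an index $j$ of level $i$ \emph{immediate} if $\gamma_j\ge N_i$ when it occurs, and \emph{deferred} otherwise. In the first case the condemned number enters $A$ in the same stage, by \eqref{reset}. In the second case it enters at the next reset of level at most $i$, if there is one. Once it has entered, no witness of the overload is ever again a prefix of $A$.

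In a maximal period with no reset of level at most $i$, the deferred overloads of level $i$ have strictly decreasing indices. Call the last of them \emph{principal}, and call all immediate overloads principal too. The final value of $\beta$ is then at most twice the sum of $2^{-j}$ over the principal overloads.

We claim that a string $\tau$ witnesses at most two principal overloads. Let the first be an overload of $j$, of level $i$. If it is immediate, there is no other. Suppose that it is deferred. Afterwards all markers of index at least $j$ exceed $|\tau|$. So any later overload witnessed by $\tau$ has index less than $j$, and occurs before the next reset of level at most $i$. Consider the first overload with these two properties. Its marker has not moved since the overload of $j$, so it is below $N_i$. If its level were $i$ it would be deferred, contradicting that the overload of $j$ is principal. So its level is less than $i$, and by \eqref{reset} it is followed at once by a reset of level at most $i$. This proves the claim.

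The witnesses of an overload of $j$ have total weight $\sum_\tau 2^{-K(\tau)}>2^{-j}$. By the claim, $\beta\le4$ throughout, so $\alpha=\lim_s\alpha_s<5$. There are therefore at most $5\cdot2^{l^2}$ resets of level $l$. The sum of $2^{-j}$ over all lifts, where $j$ is the index lifted, is at most
\begin{equation}\label{lifts}
4+5\sum_l2^{l^2-(l+1)^2}<\infty.
\end{equation}
In particular, all markers and boundaries reach final values.

\paragraph{The set $A$ satisfies \eqref{tail}.}
By step (1), the final markers satisfy
\begin{equation}\label{light}
\sum_{n>\gamma_j}2^{-K(A\restr_n)}\le2^{-j}.
\end{equation}
We show that $K(A\restr_{\gamma_j})\le j+\bigo{1}$. We may assume that $j$ is so large that some index at most $j$ is lifted. Let the last such lift be a lift of $j'$ at stage $t$, and let $i$ be the level of $j$. By \eqref{lifts} we have $K(t)\le j'+\bigo{1}$, so $K(t,j)\le j+\bigo{1}$ by \eqref{pad}.

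Stage $t$ contains a reset of level at most $i+1$. So at its end, every condemned number outside $A$ is below $N_i$. After stage $t$ the marker $\gamma_j$ is fixed, no number below it is newly condemned, and there is no reset of level less than $i$. Hence $A\restr_{\gamma_j}$ can change only at the first subsequent reset of level $i$. It is therefore computable from $t$, $j$ and one more bit, as required.

For $\gamma_j<n\le\gamma_{j+1}$ we now have $g_A(n)\le j+\bigo{1}$. Together with \eqref{light}, this gives \eqref{tail}.

\paragraph{The set $A$ is not $\Omega$-tight.}
As the sum of $\Omega$ and a left-c.e.\ number, $\alpha$ is Martin-L\"of random, and so $K(\lfloor2^m\alpha\rfloor,m)-m\to\infty$ (see \cite{DH}). By step (2), the final value of $N_i$ exceeds the last stage at which $\lfloor2^{i^2}\alpha_s\rfloor$ changes. So $i$ and any string of length at least $N_i$ compute $\lfloor2^{i^2}\alpha\rfloor$. For a fixed $c$, the inequality $g_A(N_i)\le i^2+c$ thus implies $K(\lfloor2^{i^2}\alpha\rfloor,i^2)\le i^2+\bigo{1}$, by \eqref{pad}. It follows that
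\begin{equation}\label{excess}
g_A(N_i)-i^2\to\infty.
\end{equation}
On the other hand, $N_i$ and $A\restr_{N_i}$ change only when $\lfloor2^{i^2}\alpha_s\rfloor$ does. Their final values are therefore computable from $i$ and $\lfloor2^{i^2}\alpha\rfloor$.

We compute $A(x)$ from $\Omega$ as follows. For $m=0,1,\dots$, use Lemma \ref{omega} to obtain from $\Omega\restr_m$ a rational interval of length $C2^{-m}$ containing $\alpha$. For each $i\le m$ such that this interval determines $\lfloor2^{i^2}\alpha\rfloor$, compute $A\restr_{N_i}$, and output $A(x)$ if $x<N_i$. The procedure halts, as $\alpha$ is irrational and $N_i\to\infty$.

Since $\alpha$ is random, there are infinitely many $i$ for which its two binary digits following place $i^2$ differ. For these $i$, some $m=i^2+\bigo{1}$ determines $\lfloor2^{i^2}\alpha\rfloor$, and so $u(N_i)\le i^2+\bigo{1}$. By \eqref{excess}, the difference $g_A-u$ is not bounded above. Hence $A$ is not $\Omega$-tight. \qed

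\end{document}
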